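# Sharp Long-Horizon Limits of Online Imitation for Vlasov–Poisson Plasmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a small online imitation loss guarantees for a Vlasov–Poisson plasma over arbitrarily long horizons. For a policy that imitates the field-cancelling expert with loss $\epsilon^2$, Xia, Li and Mou bound the electric field up to a time of order $\epsilon^{-2/9}$. We show that in one dimension the time-averaged electric energy is $O(T^{-1}+(\epsilon^2/T)^{1/3})$ for every horizon $T$. The temperature is preserved up to time $\epsilon^{-10/3}$, and the velocity profile up to time $\epsilon^{-4}$. Explicit policies show that all three results are optimal up to constants. In dimension two and higher no horizon-free guarantee exists: an imitation error that is arbitrarily small at every instant can create a permanent electric field of order one.

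## 1 Introduction

An external field that cancels the self-consistent field of a plasma makes the particles stream freely, and phase mixing then removes density perturbations. A controller with limited sensors can only imitate this expert. Its error acts on the particles as a force, and the system has no dissipation with which to forget that force.

Xia, Li and Mou [1, 2] study how these errors accumulate. They show that a small behavior cloning loss allows exponential growth. If instead the online loss is $\epsilon^2$, they obtain, at any fixed confidence level,
$$\|E_t\|_{L^2}\le Ce^{-ct}+C\epsilon^{1/2}(1+t)^9\qquad\text{for } t\le c\,\epsilon^{-2/9}$$
[1, Theorem 2]. A controller in steady operation must run far longer, and its total loss will typically grow in proportion to its running time. This raises the following question:

> *Which properties of the plasma does a small online loss protect, and for exactly how long?*

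Our answer has three parts.

- **Upper bounds.** In one dimension, errors do not compound in the time-averaged electric energy. After a transient, that average is at most a constant times the cube root of the loss per unit time. Changing the temperature takes time $\epsilon^{-10/3}$, and changing the velocity profile takes time $\epsilon^{-4}$. The constants depend only on $\|f_0\|_{L^\infty}$.
- **Matching examples.** We attain each bound from fixed analytic initial data, with no logarithmic gap.
- **Dependence on the dimension.** In every dimension $d\ge2$, a uniformly small error can sustain a field of order one forever. This limits the extension to higher dimensions proposed in [1].

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. The appendices contain complete proofs.

### 1.1 Related work

**Imitation learning for kinetic control.** The closest work is [1], whose expert and loss we use. Its guarantee concerns the instantaneous field on a bounded window. Ours concerns a time average, and Remark 1 shows that averaging is necessary on long horizons. For horizon dependence in general imitation learning, see [3, 4].

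**Velocity averaging.** Our linear estimate is a dual form of the averaging lemma of Golse, Lions, Perthame and Sentis [5]. Treating the force term as a source, as DiPerna and Lions do [6], leads to the power $1/4$ in place of $1/3$, and only for densities truncated in velocity. Averaging lemmas for regular forces appear in [7, 8].

We work along trajectories, as do Crippa and De Lellis [9] and Champagnat and Jabin [10]. The proof combines a pointwise Sobolev inequality in the style of Hajłasz [11] with the dyadic expansion behind the sewing lemma [12].

**Particle trapping and transport.** The time scale behind the cube root is the resonance-broadening time of Dupree's formal theory [13]. Our examples use classical mechanisms: plasma echoes [14], the islands and accelerator modes of Chirikov's standard map [15], and beam stacking with moving buckets [16]. We design them to be exactly solvable and prove that they are extremal. Kazandjian, Pozzoli and Sigalotti [17] approximately reach every rearrangement of a phase-space density, with no bound on the controls. Our higher-dimensional example must keep the force small at all times.

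## 2 Preliminaries: Controlled Dynamics and Online Loss

### 2.1 Vlasov–Poisson equations

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $f_0$ be a possibly random probability density on $\mathbb T\times\mathbb R$. Under a control field $H_t$,
$$\partial_tf+v\,\partial_xf-(E_t+H_t)\,\partial_vf=0,\qquad \partial_xE_t=1-\rho_t,\qquad \rho_t=\int f_t\,dv,$$
where $E_t$ has mean zero. On $\mathbb T^d$, the field $E_t$ is the gradient with $\nabla\cdot E_t=1-\rho_t$.

### 2.2 Online imitation

The expert applies $H_t^*=-E_t$. Along the rollout of a policy $\pi$, the imitation error is $\delta_t=-E_t-H^\pi_t$. The dynamics and the loss are
$$\partial_tf+v\,\partial_xf+\delta_t(x)\,\partial_vf=0,\qquad \mathcal L_{\rm online}(\pi)=\mathbb E\int_0^T\|\delta_t\|_{L^2}^2\,dt. \tag{1}$$
Here $\mathbb E$ averages over the initial condition and any observation noise.

**Assumption 1.** Almost surely, $f_0\le B$ for a fixed constant $B$, and $\sup_{t\le T}\|\partial_x\delta_t\|_{L^\infty}<\infty$.

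The second condition is qualitative, and its size enters no estimate. The hypotheses of [1] imply Assumption 1. Indeed, there $f_0\le B(1+|v|)^{-2}$ and $H^\pi$ is uniformly Lipschitz. The mean-free part of $\delta$ is then bounded, so $\rho$ and $\partial_x\delta$ are bounded on $[0,T]$.

Within one run, let $(X_t,V_t)$ solve $\dot X=V$, $\dot V=\delta_t(X)$ with initial law $f_0$. The flow preserves area, so this pair has law $f_t\le B$. We write $\langle\cdot\rangle$ for the average over particles and $\|Y\|_p=\langle|Y|^p\rangle^{1/p}$.

The spatial mean of $\delta$ only accelerates the frame of reference. We therefore measure velocity changes by
$$\Delta_t=V_t-V_0-u_t,\qquad u_t=\int_0^t\!\int_{\mathbb T}\delta_s\,dx\,ds.$$
Up to the shift $u_t$, the *velocity profile* $\int f_t\,dx$ moves by at most $\|\Delta_t\|_1$ in 1-Wasserstein distance. The *temperature* is the variance of $V_t$. When it is finite, its square root changes by at most $\|\Delta_t\|_2$.

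## 3 Theoretical results

### 3.1 Guarantees for arbitrary horizons

**Theorem 1 (Upper bounds).** *Suppose that Assumption 1 holds and $\mathcal L_{\rm online}(\pi)\le\epsilon^2$. There is a constant $C$, depending only on $B$, such that for all $T,\epsilon>0$,*
$$\frac1T\,\mathbb E\int_0^T\Big(\|E_t\|_{L^2}^2+\|\rho_t-1\|_{L^2}^2\Big)dt\le \frac CT+C\Big(\frac{\epsilon^2}{T}\Big)^{1/3},\tag{2}$$
$$\mathbb E\sup_{t\le T}\|\Delta_t\|_1\le C\big(\epsilon+\epsilon^{4/3}T^{1/3}\big),\tag{3}$$
$$\mathbb E\sup_{t\le T}\|\Delta_t\|_2\le C\big(\epsilon+\epsilon^{5/4}T^{3/8}\big).\tag{4}$$

The proof is in Appendix A.

**Interpretation.** A policy with loss $\sigma^2$ per unit time has long-run average electric energy $O(\sigma^{2/3})$, whatever its sensors or architecture. By (3) and (4), the profile survives while $T\ll\epsilon^{-4}$ and the temperature while $T\ll\epsilon^{-10/3}$.

**Proof sketch.** Along straight lines, the time integral of a mean-free field is bounded in mean square by its space-time $L^2$ norm, independently of the duration. We transfer this estimate to the true trajectories by repeatedly bisecting the time interval. The estimate closes in $\|\cdot\|_1$ on windows whose length times root loss is at most one. Only $O(1+(\epsilon T)^{2/3})$ such windows are needed. A frequency-localized version gives (4).

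### 3.2 Matching lower bounds

**Setup.** Let $\mu$ be a finite Gaussian mixture, such as a two-stream equilibrium. Fix $\zeta\in(0,1/2]$ and take
$$f_0(x,v)=\mu(v)\big(1+\zeta\cos(2\pi x+\Theta)\big),\qquad \Theta\sim\mathrm{Unif}[0,2\pi).$$
Our policies have the form $H_t^\pi=-E_t-\delta_t$, with $\delta$ prescribed and mean-free. They need only the density and a clock.

**Theorem 2 (All three rates are optimal).** *There are constants $c,C_0,C_1>0$, depending only on $\mu$ and $\zeta$, with the following property. For $0<\epsilon\le1$ and $T\ge C_0/\epsilon$, there are policies $\pi_1,\pi_2$ that satisfy Assumption 1, have online loss at most $\epsilon^2$, and behave as follows.*

*(a) Under $\pi_1$,*
$$\frac1T\,\mathbb E\int_0^T\|E_t\|_{L^2}^2\,dt\ge c\Big(\frac{\epsilon^2}T\Big)^{1/3}.$$

*(b) Under $\pi_1$, if $T\le C_1\epsilon^{-4}$, then $\|\Delta_T\|_1\ge c\,\epsilon^{4/3}T^{1/3}$. If $T=C_1\epsilon^{-4}$, the velocity profile moves by at least $1$ in 1-Wasserstein distance.*

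*(c) Under $\pi_2$, $\|\Delta_T\|_2\ge c\,\epsilon^{5/4}T^{3/8}$.*

*Parts (b) and (c) hold for every $\Theta$.*

The proof is in Appendix B.

**Interpretation.** The policy $\pi_1$ errs by a periodic train of weak pulses. These trap a fixed fraction of the plasma in many thin islands. Stationary islands produce repeated echoes, and accelerating islands move the profile.

The policy $\pi_2$ spends its whole budget on one island, which carries a small population to high velocity. At $T=M\epsilon^{-10/3}$ we have $\|\Delta_T\|_2\ge cM^{3/8}$, while $\|\Delta_T\|_1\to0$ as $\epsilon\to0$ by (3). For large $M$, the temperature is therefore multiplied by any prescribed factor. So heating can occur long before the bulk of the plasma moves.

**Remark 1 (Averaging is necessary).** Under $\pi_1$, a fixed fraction of the pulses is accompanied by an echo with $\mathbb E\|E_t\|_{L^2}^2\ge c$. Hence (2) has no pointwise analogue. For $T\le C_1\epsilon^{-4}$, this policy also meets the hypotheses of [1, Theorem 2] with constants independent of $\epsilon$ and $T$.

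### 3.3 Failure in higher dimensions

**Theorem 3 (No horizon-free guarantee for $d\ge2$).** *Let $d\ge2$ and $c_0\in(0,1]$. There is $c>0$ such that, for every $\sigma>0$, there exist a time $t_0$ and a prescribed gradient field $\delta$ on $\mathbb T^d$ with*
$$\sup_{t\ge0}\|\delta_t\|_{C^1}\le\sigma$$
*and with the following property. If $f_0\ge c_0$ on $\mathbb T^d\times[0,1]^d$, the policy $H_t=-E_t-\delta_t$ gives*
$$\|E_t\|_{L^2}\ge c\qquad\text{for all }t\ge t_0.$$

The proof is in Appendix C. In one dimension, the same error bound forces the long-run average energy below $C\sigma^{2/3}$.

**Proof sketch.** Weak traveling waves cut the velocity distribution into strips and lay them end to end. This makes $v_1$ nearly constant on a fixed fraction of the mass, at the cost of spreading $v_2$. An arbitrarily shallow potential well then confines that fraction to a thin slab.

## 4 Conclusion

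In one dimension, a small online loss controls the average field indefinitely, the profile until time $\epsilon^{-4}$, and the temperature until time $\epsilon^{-10/3}$. No analysis based on the loss alone can improve these rates. They are worst-case statements over policies, and a particular training algorithm may do better. We leave open the sharp horizons for $d\ge2$, and whether another expert admits a horizon-free guarantee there.

## A Proof of results in Section 3.1

### A.1 Proof of Theorem 1

The right sides of (2)–(4) are concave and increasing in $\epsilon^2$. By Jensen's inequality, it suffices to treat one run with $\int_0^T\|\delta_t\|_{L^2}^2dt\le\epsilon^2$, where $\epsilon>0$.

Replace $f_t(x,v)$ by $f_t(x+\int_0^tu_s\,ds,\ v+u_t)$. This translates $\rho$ and $\delta$, removes the mean of $\delta$, and does not increase the loss. We may thus assume that $\delta$ is mean-free, hence bounded, and that $\Delta_t=V_t-V_0$.

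A *test field* is a measurable function $\varphi(t,x)$ that is mean-free and uniformly Lipschitz in $x$. For $J=[a,b]\subset[0,T]$, write $\|\varphi\|_J=\|\varphi\|_{L^2(J\times\mathbb T)}$ and
$$Y_J[\varphi]=\int_J\varphi(s,X_s)\,ds,\qquad R_J(x,v)=\int_J\varphi\big(s,x+(s-a)v\big)\,ds.$$
In particular, $Y_J[\delta]=V_b-V_a$.

**Lemma 1 (Straight lines).** *If $\varphi$ has only Fourier modes $|k|\ge K\ge1$, then $\|R_J\|_{L^2(\mathbb T\times\mathbb R)}\le K^{-1/2}\|\varphi\|_J$.*

*For every test field there is $G_J\ge0$ on $\mathbb T\times\mathbb R$ with $\|G_J\|_{L^2}\le C\|\varphi\|_J$ such that, for all $z=(x,v)$ and $z'=(x',v')$,*
$$|R_J(z)-R_J(z')|\le C\big(|x-x'|+|J||v-v'|\big)^{1/2}\big(G_J(z)+G_J(z')\big).$$
*If $\varphi$ has only modes $|k|<2K$, then also $\|G_J\|_{L^4}^2\le CK|J|^{1/2}\|\varphi\|_J^2$.*

Let $\mathcal D_n(I)$ be the partition of an interval $I$ into $2^n$ equal parts. For $J=[a,b]$ with midpoint $m$, put
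$$\Xi_J=R_J(X_a,V_a),\qquad d_J=\int_a^m|V_s-V_a|\,ds+|J|\,|V_m-V_a|.$$

**Lemma 2 (True trajectories).** *There are functions $\Gamma_J\ge0$ of the particle such that*
$$|Y_I[\varphi]|\le|\Xi_I|+C\sum_{n\ge0}\sum_{J\in\mathcal D_n(I)}d_J^{1/2}\,\Gamma_J\tag{5}$$
*and $\|\Gamma_J\|_2\le C\|\varphi\|_J$. If $\varphi$ has only modes $|k|<2K$, then $\|\Gamma_J\|_4^2\le CK|J|^{1/2}\|\varphi\|_J^2$.*

The lemmas are proved in A.2 and A.3. Since $f_t\le B$, we also have $\|\Xi_I\|_2\le B^{1/2}\|R_I\|_{L^2}$.

Define the additive interval function
$$\omega(J)=\|\delta\|_J^2+\epsilon^2|J|/T,\qquad\text{so that}\qquad\omega([0,T])\le2\epsilon^2.$$
By superposing two partitions into $N$ parts, we can split any $J$ into at most $2N$ intervals $J_i$ with
$$|J_i|\le|J|/N,\qquad\omega(J_i)\le\omega(J)/N.\tag{6}$$

**Step 1: A uniform estimate on short windows.** Let $\theta(J)=|J|\,\omega(J)^{1/2}$ and
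$$A=\sup_{\theta(J)\le1}\ \omega(J)^{-1/2}\,\|Y_J[\delta]\|_1.$$
This is finite because $\delta$ is bounded and $\omega(J)\ge\epsilon^2|J|/T$.

Suppose $\theta(I)\le1$. Every $J\subset I$ then satisfies $\|d_J\|_1\le2A\theta(J)$. By Cauchy–Schwarz, $\sum_{J\in\mathcal D_n(I)}\theta(J)\le2^{-n/2}$. Two more applications of Cauchy–Schwarz give
$$\sum_{J\in\mathcal D_n(I)}\|d_J^{1/2}\Gamma_J\|_1\le C\sum_{J\in\mathcal D_n(I)}\big(A\theta(J)\big)^{1/2}\|\varphi\|_J\le CA^{1/2}2^{-n/4}\|\varphi\|_I.$$
Hence (5) yields $\|Y_I[\varphi]\|_1\le C(1+A^{1/2})\|\varphi\|_I$. Taking $\varphi=\delta$ gives $A\le C(1+A^{1/2})$, so $A\le C$. Therefore
$$\|Y_I[\varphi]\|_1\le C\|\varphi\|_I\qquad\text{whenever }\theta(I)\le1.$$

**Step 2: Proof of (2) and (3).** Split $[0,t]$ as in (6), with $N=\lceil(\sqrt2\,\epsilon T)^{2/3}\rceil$. Each piece has $\theta\le1$. Summing over the pieces gives
$$\|Y_{[0,t]}[\varphi]\|_1\le CN^{1/2}\|\varphi\|_{[0,T]}.\tag{7}$$
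The choice $\varphi=\delta$ proves (3).

Next let $\varphi$ be a symmetric partial Fourier sum in $x$ of $\rho-1$. This is a test field, because the Fourier coefficients of $\rho_t$ are bounded by one. It satisfies $\langle Y_{[0,T]}[\varphi]\rangle=\|\varphi\|_{[0,T]}^2$, so (7) gives $\|\varphi\|^2_{[0,T]}\le CN$. Letting the number of modes tend to infinity,
$$\int_0^T\|\rho_t-1\|_{L^2}^2\,dt\le C\big(1+(\epsilon T)^{2/3}\big).$$
Since $2\pi\|E_t\|_{L^2}\le\|\rho_t-1\|_{L^2}$, this proves (2).

**Step 3: Proof of (4).** For $K=1,2,4,\dots$, let $\delta^K$ be the part of $\delta$ with modes $K\le|k|<2K$. Then
$$\|\delta_t^K\|_{L^\infty}\le(2K)^{1/2}\|\delta^K_t\|_{L^2}\le K^{-1/2}\|\partial_x\delta_t\|_{L^\infty},\tag{8}$$
so $\sum_K\delta^K$ converges uniformly to $\delta$. Put $\theta_K(J)=(K|J|)^{3/2}\omega(J)^{1/2}$ and
$$A'=\sup_K\ \sup_{\theta_K(J)\le1}\ K^{1/2}\omega(J)^{-1/2}\,\|Y_J[\delta^K]\|_2.$$
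This is finite by (8). Splitting an arbitrary $J$ as in (6), with $N=\lceil\theta_K(J)^{1/2}\rceil$, gives
$$\|Y_J[\delta^K]\|_2\le CA'K^{-1/2}\big(1+\theta_K(J)^{1/4}\big)\,\omega(J)^{1/2}.\tag{9}$$

Suppose $\theta_K(J)\le1$ and $J'\subset J$. The first inequality in (8) bounds the low frequencies pointwise:
$$\sum_{K'<K}|Y_{J'}[\delta^{K'}]|\le C\big(K|J|\,\omega(J)\big)^{1/2}.$$
For $K'\ge K$ we have $\theta_{K'}(J')^{1/4}\le(K'/K)^{3/8}$. Since $3/8<1/2$, (9) gives
$$\sum_{K'\ge K}\|Y_{J'}[\delta^{K'}]\|_2\le CA'K^{-1/2}\omega(J)^{1/2}.$$
Consequently $d_J\le d'+d''$, where
$$\|d'\|_\infty\le CK^{-1}\theta_K(J),\qquad\|d''\|_2\le CA'K^{-1/2}|J|\,\omega(J)^{1/2}.$$
Lemma 2 with $\varphi=\delta^K$ now gives
$$\|d_J^{1/2}\Gamma_J\|_2^2\le\|d'\|_\infty\|\Gamma_J\|_2^2+\|d''\|_2\|\Gamma_J\|_4^2\le C(1+A')K^{-1}\theta_K(J)\,\|\delta^K\|_J^2.$$

If $\theta_K(I)\le1$, then $\sum_{J\in\mathcal D_n(I)}\theta_K(J)\le2^{-n}$. Summing (5) as in Step 1, and using Lemma 1 for $\Xi_I$, we obtain
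$$\|Y_I[\delta^K]\|_2\le C(1+A')^{1/2}K^{-1/2}\omega(I)^{1/2}.$$
Thus $A'\le C(1+A')^{1/2}$, and so $A'\le C$. Finally, (9) yields
$$\|\Delta_t\|_2\le C\epsilon\sum_KK^{-1/2}\big(1+K^{3/8}T^{3/8}\epsilon^{1/4}\big),$$
which is (4). ∎

### A.2 Proof of Lemma 1

Write $\varphi=\sum_{k\ne0}\varphi_k(s)e^{2\pi ikx}$. Plancherel's theorem in $x$ and then in $v$ gives
$$\|R_J\|_{L^2}^2=\sum_{k\ne0}\frac1{|k|}\int_J|\varphi_k(s)|^2ds,\tag{10}$$
which proves the first claim.

For $h\in\mathbb R^2$, define
$$D_hR_J(x,v)=R_J(x+h_1,v+h_2/|J|)-R_J(x,v),\qquad G_J^2=\int_{\mathbb R^2}\frac{|D_hR_J|^2}{|h|^3}\,dh.$$
Applying $D_h$ multiplies $\varphi_k(s)$ by $e^{2\pi ik(h_1+h_2(s-a)/|J|)}-1$. This factor has modulus at most $C\min(1,|k||h|)$, and
$$\int_{\mathbb R^2}\min(1,k^2|h|^2)\,|h|^{-3}dh=4\pi|k|.$$
So (10) gives $\|G_J\|_{L^2}\le C\|\varphi\|_J$.

If only modes $|k|<2K$ occur, Cauchy–Schwarz gives
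$$|D_hR_J|\le C\min(1,K|h|)\,(K|J|)^{1/2}\|\varphi\|_J.$$
Hence $\|G_J\|_{L^\infty}\le CK|J|^{1/2}\|\varphi\|_J$. The $L^4$ bound follows from $\|G_J\|_{L^4}^2\le\|G_J\|_{L^2}\|G_J\|_{L^\infty}$.

For the pointwise inequality, use the coordinates $(x,|J|v)\in\mathbb R^2$ and let $r=|z-z'|$. On the disc of radius $r$ around $z$, the mean of $|R_J-R_J(z)|^2$ is at most $rG_J(z)^2/\pi$. On the same disc, the mean of $|R_J-R_J(z')|^2$ is at most $8rG_J(z')^2/\pi$. The triangle inequality finishes the proof. ∎

### A.3 Proof of Lemma 2

Since $\varphi$ is Lipschitz and $\delta$ is bounded, $Y_J[\varphi]-\Xi_J=O(|J|^3)$. Thus $\sum_{J\in\mathcal D_n(I)}\Xi_J\to Y_I[\varphi]$. Telescoping gives
$$Y_I[\varphi]=\Xi_I+\sum_{n\ge0}\ \sum_{[a,b]\in\mathcal D_n(I)}\big(\Xi_{[a,m]}+\Xi_{[m,b]}-\Xi_{[a,b]}\big).$$
The term for $J=[a,b]$ equals $R_{[m,b]}(Z)-R_{[m,b]}(Z')$, where
$$Z=(X_m,V_m),\qquad Z'=\big(X_a+(m-a)V_a,\ V_a\big).$$
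The distance between these points, as measured in Lemma 1, is at most $d_J$. So (5) holds with $\Gamma_J=G_{[m,b]}(Z)+G_{[m,b]}(Z')$.

Both $Z$ and $Z'$ are images of $(X_0,V_0)$ under area-preserving maps, so both have density at most $B$. Hence $\|\Gamma_J\|_p\le2B^{1/p}\|G_{[m,b]}\|_{L^p}$, and Lemma 1 gives the stated bounds. ∎

## B Proof of results in Section 3.2

Fix a smooth mean-free function $F$ on $\mathbb T$ such that
$$F(x)=\alpha-(x-\alpha/4)\qquad\text{for }|x-\alpha/4|\le\tfrac1{10},\quad\alpha\in\{0,1\}.\tag{11}$$
Let $\mu_*=\min_{|v|\le2}\mu(v)>0$.

### B.1 Proof of Theorem 2

For $0<h<1\le\tau$, define $\pi_1$ by
$$\delta_t(x)=\frac{F(x)}{h\tau}\sum_{n=0}^{N-1}\mathbf 1_{[n\tau,\,n\tau+h]}(t),\qquad N=\lfloor T/\tau\rfloor.$$
Let $\Phi$ be the flow map over one period $[0,\tau]$.

**Lemma 3 (Exact islands).** *There is an absolute constant $a_0>0$ such that, for each $Q\ge2$, some $h\in(0,1)$ has the following property. For every $\tau\ge1$ there are $\lambda\in[0.9,1.1]$ and sets*
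$$\mathcal I_m^\alpha\subset\big\{|x-\alpha/4|\le\tfrac1{20},\ |\tau v-\lambda m|\le\tfrac1{20}\big\},\qquad\alpha\in\{0,1\},\ m\in\mathbb Z,\ |m|\le Q\tau,$$
*each of area at least $a_0/\tau$, such that $\Phi(\mathcal I_m^\alpha)=\mathcal I_{m+\alpha}^\alpha$ whenever both sets are defined.*

The proof is in B.2. The islands are disjoint. Hence $S^\alpha=\bigcup_{|m|\le\tau}\mathcal I^\alpha_m$ has area at least $a_0$ and lies in $\{|v|\le2\}$. Its $f_0$-mass is at least $m_0=a_0\mu_*/2$.

Choose $Q$ so that
$$m_0\Big(\frac{Q-1}4-2\Big)\ge1+\int|v|\,\mu\,dv,\tag{12}$$
and take $h$ from the lemma. Put
$$\kappa=\|F\|_{L^2}^2/h,\qquad\tau=(\kappa T/\epsilon^2)^{1/3}.$$
The loss is $\kappa N/\tau^2\le\epsilon^2$. For $\epsilon\le1$ and $T\ge C_0/\epsilon$, we have $\tau\ge(\kappa C_0)^{1/3}$ and $T/\tau\ge(C_0^2/\kappa)^{1/3}$. By increasing $C_0$, we can therefore make $\tau$ and $N$ exceed any fixed constant.

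**Step 1: Stationary islands force recurrence.** Let $\psi=\mu(v)\cos2\pi x$, and let $g_t$ solve the linear equation (1) with $g_0=\psi$. The operator $Ug=g\circ\Phi^{-1}$ is unitary on $L^2(\mathbb T\times\mathbb R)$, and $g_{n\tau}=U^n\psi$ for $n\le N$.

The unit vector $e=|S^0|^{-1/2}\mathbf 1_{S^0}$ is fixed by $U$, and $(\psi,e)^2\ge\gamma:=a_0\mu_*^2/4$. With $c_n=(U^n\psi,\psi)$, it follows that
$$\gamma\le\Big\|\frac1N\sum_{n=0}^{N-1}U^n\psi\Big\|_{L^2}^2=\frac1{N^2}\sum_{n,n'=0}^{N-1}c_{|n-n'|}\le\frac2N\sum_{n=0}^{N-1}|c_n|.\tag{13}$$

**Step 2: Recurrence is visible in the field.** Let $r(t)=\iint g_te^{2\pi ix}dx\,dv$, and write $\mu(v)=\int\hat\mu(s)e^{2\pi isv}ds$. Then
$$c_n=\operatorname{Re}\int\hat\mu(s)\iint g_{n\tau}(x,v)\,e^{2\pi i(x+sv)}\,dx\,dv\,ds.$$
Take $1\le n<N$ and $|s|\le s_0\le\tau/2-1$. A particle at $(x,v)$ at time $n\tau$ lies within $s_0\|F\|_{L^\infty}/\tau$ of $x+sv$ at time $n\tau+s$. Since $\|g_t\|_{L^1}\le1$ and $|\hat\mu|\le1$,
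$$|c_n|\le\int_{-s_0}^{s_0}|r(n\tau+s)|\,ds+\frac{4\pi s_0^2\|F\|_{L^\infty}}\tau+\int_{|s|>s_0}|\hat\mu|\,ds.$$
Choose $s_0$, and then $C_0$, so that the last two terms total at most $\gamma/8$ and $\|\psi\|_{L^2}^2\le\gamma N/8$. Then (13) gives
$$\sum_{n=1}^{N-1}\int_{-s_0}^{s_0}|r(n\tau+s)|\,ds\ge\frac{\gamma N}4.\tag{14}$$
These time intervals are disjoint, so $\int_0^T|r|^2dt\ge\gamma^2N/(32s_0)$.

Because $\delta$ is prescribed, $f_t$ depends linearly on $f_0$. Thus $\int\rho_te^{2\pi ix}dx$ is a combination of $1$, $\cos\Theta$ and $\sin\Theta$, in which $\cos\Theta$ has coefficient $\zeta r(t)$. By orthogonality in $\Theta$,
$$\mathbb E\|E_t\|_{L^2}^2\ge\frac{\zeta^2}{8\pi^2}|r(t)|^2.\tag{15}$$
The time-averaged energy is therefore at least $cN/T\ge c/(2\tau)$. This proves (a).

**Step 3: Accelerating islands move the profile.** We have $T/\tau^2=(\epsilon^4T/\kappa^2)^{1/3}$. Put $C_1=\kappa^2(Q-1)^3$. If $T\le C_1\epsilon^{-4}$, then $N\le(Q-1)\tau$.

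By Lemma 3, every particle of $S^1$ then advances by $N$ islands. It gains velocity at least $(0.9N-0.1)/\tau\ge T/(4\tau^2)$. Hence $\|\Delta_T\|_1\ge m_0T/(4\tau^2)$.

If $T=C_1\epsilon^{-4}$, these particles have $V_T\ge(Q-1)/4-2$. By (12), $\langle|V_T|\rangle\ge\langle|V_0|\rangle+1$. Since $|v|$ is 1-Lipschitz, this proves (b).

**Step 4: One island heats the plasma.** Define $\pi_2$ by
$$\delta_t(x)=aF(x-at^2/2),\qquad a=\frac{\epsilon}{\|F\|_{L^2}\sqrt T}.$$
Its loss is $\epsilon^2$. For large $C_0$ we have $a\le1\le aT^2$.

By (11), $y=X_t-at^2/2-1/4$ solves $\ddot y=-ay$ while $|y|\le1/10$. Consider the particles with $|y(0)|\le1/20$ and $|V_0|\le\sqrt a/20$. They satisfy $y^2+\dot y^2/a\le1/200$ for all time, so
$$\Delta_T\ge aT-\sqrt a/5\ge aT/2.$$
Their mass is at least $\mu_*\sqrt a/200$. Hence $\|\Delta_T\|_2^2\ge ca^{5/2}T^2$, which proves (c). ∎

**Proof of Remark 1.** The first claim follows from (14), (15) and $|r|\le1$. For the second, if $T\le C_1\epsilon^{-4}$, no velocity changes by more than $N\|F\|_{L^\infty}/\tau\le Q\|F\|_{L^\infty}$. Since $f_0$ has Gaussian tails, $\rho$ is uniformly bounded. So is $\partial_xH^{\pi_1}=\rho-1-\partial_x\delta$. The initial data are fixed and analytic. ∎

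### B.2 Proof of Lemma 3

Use the time $s=t/\tau$ and the coordinates $z=(y,p)=(x-\alpha/4,\tau v)$. Put $\eta=h/\tau$. During the pulse $0\le s\le\eta$, and while $|y|\le1/10$, the equations are $y'=p$ and $p'=(\alpha-y)/\eta$.

For trajectories that stay in this zone during the pulse, the period map is $z\mapsto M(z-\alpha e_1)+\alpha e_1$, where
$$M=\begin{pmatrix}1&1-\eta\\0&1\end{pmatrix}\begin{pmatrix}\cos\sqrt\eta&\sqrt\eta\sin\sqrt\eta\\-\eta^{-1/2}\sin\sqrt\eta&\cos\sqrt\eta\end{pmatrix}=\begin{pmatrix}0&1\\-1&1\end{pmatrix}+O(\eta).$$
Since $\det M=1$, the matrix $M$ preserves the quadratic form
$$q(z)=\det(Mz,z)=y^2-yp+p^2+O(\eta)|z|^2.$$
For small $\eta$, the invariant ellipse $\mathcal E=\{q\le10^{-4}\}$ lies in $\{|z|\le1/50\}$. Its area is at least an absolute constant $a_0$.

Define
$$b=(M-I)^{-1}e_1=e_2+O(\eta),\qquad z_*=(M-I)^{-1}(b+Me_1)=O(\eta),$$
and put $z_m=\alpha z_*+mb$. Direct substitution gives
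$$M(z_m-\alpha e_1)+\alpha e_1=z_{m+\alpha}+(m+\alpha)e_1.$$
The last term is an integer shift in position. So on the torus, the affine map sends $z_m+\mathcal E$ onto $z_{m+\alpha}+\mathcal E$.

Let $\mathcal I_m^\alpha$ be the set $z_m+\mathcal E$ in the original coordinates, and let $\lambda=b_2$. Its area is at least $a_0/\tau$. For $|m|\le Q\tau$, we have $z_m=(0,\lambda m)+O(Qh)$, which gives the stated inclusion when $Qh$ is small.

During the pulse, $|p|\le2Q\tau+\|F\|_{L^\infty}$, so $y$ moves by $O(Qh)$. For $h$ small in terms of $Q$, the trajectory stays in $|y|\le1/10$. The affine map therefore agrees with $\Phi$ on each island. ∎

## C Proof of results in Section 3.3

### C.1 Proof of Theorem 3

**Lemma 4 (Selective transport by weak waves).** *There is an absolute constant $p_0>0$ with the following property. Given $a<b$ and $D,\eta>0$, there is a random mean-free force $g_t(x)$ on $\mathbb T$, acting on a fixed finite time interval, with $\|g_t\|_{C^1}\le\eta$. For every initial point $(x,v)$, the final velocity $v'$ satisfies:*

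*(i) if $v\in[a,b]$, then $|v'-v-D|\le\eta$ with probability at least $p_0$;*

*(ii) if $\operatorname{dist}(v,[a,b+D])\ge\eta$, then $|v'-v|\le\eta$ always.*

The proof is in C.2. For nonzero $k\in\mathbb Z^d$, the field $k\,g_t(k\cdot x)/|k|^2$ is a gradient on $\mathbb T^d$ with $C^1$ norm at most $\eta$. It changes velocities parallel to $k$, and $(k\cdot x,k\cdot v)$ follows the dynamics of Lemma 4. We call this a *move along $k$*, and we say that it *sweeps* $[a,b+D]$.

**Step 1: Cooling one velocity component.** Fix a large integer $R$. For $n=1,\dots,R$, consider the strips
$$P_n=\big\{v\in[0,1]^d:\ 0\le v_1-(1-n/R)\le1/(2R)\big\}.$$
We follow only the part of $f_0$ that has density $c_0$ on $\mathbb T^d\times\bigcup_nP_n$. Its mass is $c_0/2$.

For $n=1,\dots,R$ in turn, apply the following two moves to strip $n$. We first describe them with the errors $\eta$ ignored.

1. Move along $e_1$ to $v_1\in[3n,3n+1/(2R)]$. This sweeps $v_1\in[1-n/R,\ 3n+1/(2R)]$. Later strips lie at least $1/(2R)$ below this interval. Earlier strips have $v_1\ge3R+3$.
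2. Translate by $(3R+3-3n)(e_1+e_2)$. This sweeps a subset of $v_1+v_2\in[3n,\ 6R+8-3n]$. Later strips have $v_1+v_2\le2$. Earlier strips have $v_1+v_2\ge6R+9-3n$.

Each swept interval is thus at distance at least $1/(2R)$ from all the other strips.

To account for the errors, take $\eta=\min\{\sigma,1/(100R^2)\}$. Enlarge each starting interval $[a,b]$ by $1/(10R)$ on both sides, and randomize the $2R$ moves independently. The accumulated error in $v_1$ and in $v_1+v_2$ is at most $2R\eta\le1/(50R)$. So, as long as a particle's own moves succeed, part (i) of Lemma 4 applies to those two moves and part (ii) applies to all the others.

Each tracked particle therefore ends with $|v_1-(3R+3)|\le1/R$ with probability at least $p_0^2$. By Fubini's theorem, some realization achieves this for mass at least $p_0^2c_0/2$. Fix such a realization. Of this population, mass at least $m=p_0^2c_0/20$ ends with $x_1$ in a single arc of length $1/10$. Let $x_*$ be the center of that arc.

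**Step 2: Focusing and holding.** Restart the clock, and put
$$y=x_1-x_*-(3R+3)t,\qquad\beta=m/16,\qquad\Omega=1/(\beta R).$$
The selected particles have $|y|\le1/20$ and $|\dot y|\le\beta\Omega$.

Apply the force $\Omega^2F(y)e_1$ for time $\pi/(2\Omega)$. By (11), these particles perform a quarter of a harmonic oscillation of amplitude less than $1/10$. Afterwards $|y|\le\beta$ and $|\dot y|\le\Omega/20$.

Then apply $(\Omega/\beta)^2F(y)e_1$ forever. The selected particles remain in $|y|\le2\beta$. Both forces have $C^1$ norm at most $\|F\|_{C^1}\beta^{-4}R^{-2}$, which is below $\sigma$ for large $R$.

**Step 3: The field.** Let $\chi(y)$ be the piecewise linear cutoff that equals $1$ for $|y|\le2\beta$ and $0$ for $|y|\ge4\beta$. Then $\int\chi\le m/2$ and $\|\nabla\chi\|_{L^2}=\beta^{-1/2}$. Throughout the holding stage,
$$\frac m2\le\int\chi\,(\rho_t-1)\,dx=\int\nabla\chi\cdot E_t\,dx\le\beta^{-1/2}\|E_t\|_{L^2}.$$
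The constants $m$ and $\beta$ depend only on $c_0$, so the theorem follows. ∎

### C.2 Proof of Lemma 4

Measure velocity in units of a small number $w$ and time in units of $1/w$. The parameters $a,b,D,\eta$ are then multiplied by $1/w$, and we keep their names. In the new units we use only translates of $F$ as forces. In the original units these have $C^1$ norm $w^2\|F\|_{C^1}$, which is admissible for small $w$. The $O(\cdot)$ terms below refer to $w\to0$.

**One sweep.** A sweep from velocity $u$ with phase $\vartheta$ is the force $F(x-\vartheta-ut-t^2/2)$, applied for $0\le t\le D$. The variable $y=X_t-\vartheta-ut-t^2/2$ solves $\ddot y=F(y)-1$. For a particle with initial velocity $v$, we use two cases.

*Capture.* Suppose $|y(0)-1/4|\le1/20$ modulo one and $|v-u|\le1/20$. By (11) the motion is harmonic, and the final velocity is within $1/10$ of $u+D$.

*Miss.* Suppose $r=\operatorname{dist}(v,[u,u+D])\ge2$, and let $P$ be a periodic primitive of $F$. As long as $|V_t-v|\le1$, we have $|\dot y|\ge|v-u-t|/2$. Integration by parts then gives
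$$|V_t-v|=\bigg|\Big[\frac{P(y)}{\dot y}\Big]_0^t+\int_0^t\frac{P(y)\,\ddot y}{\dot y^2}\,ds\bigg|\le\frac Cr.$$
Put $\Lambda=\max(2,2C)$. By continuity, if $r\ge\Lambda$, the sweep changes the velocity by at most $\Lambda/(2r)\le1/2$. We call such a sweep a miss.

**The random sequence.** Let $u_1=b+\eta/2$ and $u_{j+1}=u_j-\xi_j$, where the $\xi_j$ are independent and uniform on $[2\Lambda,10\Lambda]$. Perform sweeps from $u_1,u_2,\dots$, with independent uniform phases, for as long as $u_j\ge a-\eta/2$. There are $O(1/w)$ sweeps. Pad with zero force up to a fixed final time.

**Proof of (ii).** The particle starts at distance at least $\eta/2$ from every interval $[u_j,u_j+D]$. Until it has moved by $\eta/4$, each sweep moves it by at most $2\Lambda/\eta=O(w)$. The total is $O(1)$, which is less than $\eta/4$ for small $w$.

**Proof of (i).** First ignore the stopping rule. Let $\ell_j$ be $u_j$ minus the particle's velocity after sweep $j$. For small $w$, we have $\ell_1>17\Lambda$. Whenever $\ell_j>17\Lambda$, the next sweep is a miss and $6\Lambda\le\ell_{j+1}\le\ell_j-\Lambda$.

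So after $O(1/w)$ misses there is a first index $j$ with $\ell_j\in[6\Lambda,17\Lambda]$. Conditionally on the past, the following events then occur in succession with the stated probabilities.

- With probability at least $1/8$, $\ell_j-\xi_j\in[3\Lambda,9\Lambda]$. Sweep $j+1$ is then a miss, and $\ell_{j+1}\in[3\Lambda-\frac12,9\Lambda+\frac12]$.
- With probability $1/(80\Lambda)$, $|\ell_{j+1}-\xi_{j+1}|\le1/20$.
- With probability $1/10$, the phase of sweep $j+2$ satisfies the capture condition.

The particle is thus captured with probability at least $p_0=1/(6400\Lambda)$.

On this event, all later sweeps are misses. The first ends at least $2\Lambda-1/10$ below the particle's velocity, and this distance then grows by at least $\Lambda$ per sweep. Before capture, the distances decrease by at least $\Lambda$ per sweep and remain at least $\Lambda$. Any $O(1/w)$ of these misses therefore move the particle by at most
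$$2\sum_{i\le O(1/w)}\frac1{2i}=O\big(\log(1/w)\big).$$

In particular, every sweep up to the capture starts above $a-O(\log(1/w))>a-\eta/2$, so the stopping rule does not interfere. The total velocity change is $D+O(\log(1/w))$. Since $\eta$ is of order $1/w$, this proves (i). ∎
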